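\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\title{\LARGE \bf A Short Analysis of Sparse Subspace Clustering \\ with Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sparse Subspace Clustering (SSC) groups points from a union of linear subspaces by writing each point as a sparse combination of the others. Tsakiris and Vidal gave conditions under which SSC selects only points of the correct subspace when the data are zero-filled and projected onto the observed coordinates of the point being expressed. We give a short, self-contained proof of their theorem. The dual vector is the point of a polytope nearest to a given point, and comparing it with three explicit elements of the polytope yields the whole estimate. We also prove the probabilistic form of the theorem directly, without inradii, in the entire range of densities in which it is valid. The argument gives more: the tolerable fraction of missing entries rises from order $1/d$, for subspaces of dimension $d$, to any constant below $1/2$.
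\end{abstract}

\section{INTRODUCTION} \label{section:Introduction}

\IEEEPARstart{S}{ubspace} clustering asks for a partition of data points according to the unknown low-dimensional subspaces that contain them. Sparse Subspace Clustering (SSC) \cite{EV} approaches this task through one $\ell_1$ problem per point, and it has well-known guarantees for complete \cite{SC} and for noisy \cite{WX} data. When entries are missing one can replace them by zeros (ZF-SSC). One can further discard the coordinates that are unobserved in the point being expressed (PZF-SSC). Both variants were studied experimentally in \cite{YRV}.

Deterministic conditions for equality-constrained SSC with incomplete data appear in \cite{WAA}. For the Lasso formulation, Charles, Jalali and Willett \cite{CJW} analyzed ZF-SSC, and Tsakiris and Vidal \cite{TV} analyzed both variants. The key result of \cite{TV} is a deterministic guarantee for PZF-SSC (Theorem 3 there\footnote{Statement numbers refer to the arXiv version of \cite{TV}.}), from which a guarantee for random data is derived (Theorem 4 there). We know of no simpler proof of either than the original. The deterministic proof combines a certificate lemma of \cite{WX}, a two-sided bound on the norm of the dual vector, and a strong-duality estimate for the solution of a reduced primal problem. The probabilistic proof adds polar duality and a theorem on the inradius of random polytopes \cite{AG}.

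In this paper we prove the deterministic theorem, with the same hypothesis and the same interval of parameters, from two lemmas of a few lines each (Theorem \ref{thm:PZFdet}). We then prove a stronger form of the probabilistic theorem from the first lemma and elementary tail bounds (Theorem \ref{thm:PZFprob}). Here one qualification is needed. The printed statement in \cite{TV} omits the assumption that the number of points per subspace is at most exponential in the dimension, precisely $\alpha\le1$ in the notation below. We prove it for $\alpha\le1$ and show that it is false for $\alpha>1$ (Proposition \ref{prp:half}). The results for ZF-SSC follow from the same arguments.

Several of our ingredients are known. Viewing the Lasso dual as a projection, and using its variational inequality, its nonexpansiveness and a rescaled response as a feasible point, is standard in safe screening \cite{EVR,WWY,LZWY}. The same feasible point appears in \cite[Lemma 1]{TV}. Our Lemma \ref{lem:cert} is the certificate principle of \cite{SC,WX}, which we reprove. The idea of working with the projected subspace is from \cite{TV}, and that of using the unprojected dual vector in the random model is from \cite{CJW}. Heckel and B\"olcskei \cite{HB} compared inner products of zero-filled points directly, for a thresholding algorithm. Two steps account for the simplification. First, the component of a wrong point orthogonal to the subspace is itself dual feasible after scaling, which removes the reduced primal problem. Second, in the random model zero-filling shrinks the relevant correlations by a factor, so it need not be treated as additive noise.

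In \S\ref{subsection:Notation} we fix notation, and in \S\ref{section:Review} we recall the two methods and the random model. The results are stated in \S\ref{section:Theory} and proved in \S\ref{section:Proofs}. The appendix proves the tail bounds that we use.

\subsection{Notation and Main Objects} \label{subsection:Notation}

We write $\norm{\cdot}$ for the Euclidean norm. As in \cite{TV}, all statements concern the expression of the first point. Only one method is considered at a time, so the same symbols serve for both.

\begin{dfn} \label{dfn:Objects}
We use the following objects.
\begin{enumerate}
\item {\bf The data:} $x_1,\dots,x_N\in\R^D$ are unit vectors in subspaces $\cS_1,\dots,\cS_n$. Those drawn from $\cS_1$ are $x_1,\dots,x_{N_1}$.

\item {\bf The patterns:} $P_j$ is the diagonal $0/1$ matrix that keeps the observed entries of $x_j$. It has $m$ zeros on its diagonal, and $\omega:=m/D$.

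\item {\bf The PZF and ZF data:} $w_j:=M_jx_j$, where
\begin{align*}
\text{PZF:}&\quad M_j:=P_1P_j, & \cV&:=P_1\cS_1,\\
\text{ZF:}&\quad M_j:=P_j, & \cV&:=\cS_1.
\end{align*}
We let $Q$ be the orthogonal projection onto $\cV^\perp$, and put $y:=w_1=P_1x_1$, $A:=[w_2\cdots w_{N_1}]$, $B:=[w_{N_1+1}\cdots w_N]$ and $W:=[A\ B]$.

\item {\bf The dual vector:} For $\lambda>0$, $v_\lambda$ is the maximizer of $\ip{y}{z}-\norm{z}^2/(2\lambda)$ over
\begin{align*}
\cK:=\{z\in\R^D:\norm{A^\top z}_\infty\le1\}.
\end{align*}
The dual direction $\hat v_\lambda$ is the normalized projection of $v_\lambda$ onto $\cV$, or $0$ if that projection vanishes.

\item {\bf The coherences:}\footnote{These are the quantities of \cite{TV}, with dots and bars dropped. There $\gamma$ is written with the unobserved part of the $j$th point, which is $P_1x_j-w_j$ for PZF and $x_j-w_j$ for ZF. In both cases $Q$ maps it to $-Qw_j$. We follow the matrix definition of the unobserved parts in \cite[Definition 1]{TV}, which is the one used in the proofs there.}
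\begin{gather*}
\eta:=\norm{y},\quad \zeta:=\norm{A^\top y}_\infty,\quad \mu_\lambda:=\norm{B^\top\hat v_\lambda}_\infty,\\
\gamma:=\max_{j\le N_1<k}\abs{\ip{w_k}{Qw_j}}.
\end{gather*}
\end{enumerate}
\end{dfn}

\section{Review of Sparse Subspace Clustering} \label{section:Review}

Each of PZF-SSC and ZF-SSC expresses the first point by solving, with its own matrix $W$, the Lasso problem
\begin{align}
\min_{c=(c_2,\dots,c_N)}\ \norm{c}_1+\frac{\lambda}{2}\norm{y-Wc}^2. \label{eq:lasso}
\end{align}
A solution is \emph{subspace preserving} if $c_k=0$ for all $k>N_1$. We say that the method \emph{succeeds at $\lambda$} if every solution of \eqref{eq:lasso} is non-zero and subspace preserving. The probabilistic results use the following model of \cite{SC,TV}.

\begin{dfn}[Random model] \label{dfn:Random}
The $n$ subspaces are independent and uniform among the $d$-dimensional subspaces of $\R^D$. Given the subspaces, the points are independent, with $N_1=N/n=\rho d+1$ of them uniform on the unit sphere of each subspace. The patterns $P_j$ are arbitrary and fixed in advance. We set
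\begin{align*}
\alpha:=\sqrt{\frac{\log\rho}{16d}},\qquad \beta:=\sqrt{\frac{6\log N}{D}}.
\end{align*}
\end{dfn}

\noindent By rotation invariance, each $x_j$ is then uniform on $\mathbb{S}^{D-1}$. Each $x_k$ with $k>N_1$ is independent of $(x_1,\dots,x_{N_1})$.

\section{SSC Theory for Incomplete Data} \label{section:Theory}

We treat PZF-SSC in \S\ref{subsection:PZF} and ZF-SSC in \S\ref{subsection:ZF}, and compare the two in \S\ref{subsection:Comparison}.

\subsection{PZF-SSC Theory} \label{subsection:PZF}

The main theorem is conveniently stated through the polynomial
\begin{align*}
q(t):=\mu_\lambda\eta\Big(2t-\frac1\zeta\Big)+\gamma\eta^2\Big(2t+\frac1\zeta\Big)\Big(t-\frac1\zeta\Big).
\end{align*}

\begin{thm}[PZF-SSC, deterministic {\cite[Theorem 3]{TV}}] \label{thm:PZFdet}
Fix $\lambda>0$ and suppose that the PZF data satisfy
\begin{align}
\mu_\lambda\,\eta<\zeta. \label{eq:gap}
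\end{align}
Let $\lambda_{\max}$ be the positive root of $q(t)=1$, or $\infty$ if $q\equiv0$. Then the interval $(1/\zeta,\lambda_{\max})$ is non-empty, and if it contains $\lambda$, PZF-SSC succeeds at $\lambda$.
\end{thm}

\noindent To match this with \cite{TV}, note that for $\gamma>0$ the equation $q(t)=1$ reads
\begin{align}
t^2+\Big(\frac{\mu_\lambda}{\gamma\eta}-\frac1{2\zeta}\Big)t=\frac1{2\gamma\eta^2}+\frac1{2\zeta^2}+\frac{\mu_\lambda}{2\gamma\eta\zeta}. \label{eq:quadratic}
\end{align}
Its unique positive root is the constant given there,
\begin{align*}
\lambda_{\max}=\frac12\Bigg\{&\frac1{2\zeta}-\frac{\mu_\lambda}{\gamma\eta}\\
&+\Big(\frac9{4\zeta^2}+\frac{\mu_\lambda}{\gamma\eta\zeta}+\frac2{\gamma\eta^2}+\frac{\mu_\lambda^2}{\gamma^2\eta^2}\Big)^{1/2}\Bigg\}.
\end{align*}
Our proof in fact gives success under the weaker conditions $\lambda\zeta>1$ and $\lambda\eta\,(\mu_\lambda+\gamma\eta(\lambda-1/\zeta))<1$.

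We turn to random data.

\begin{thm}[PZF-SSC, probabilistic] \label{thm:PZFprob}
In the model of Definition \ref{dfn:Random}, let $\rho\ge25$ and $\epsilon>0$, and put
\begin{gather*}
\tau:=\sqrt{\epsilon+\beta^2/3},\qquad \delta:=\sqrt{2\omega}+\tau,\\
h:=\min\{1,\sqrt{1-\omega}+\tau\},\qquad \sigma:=\tfrac45\min\{\alpha,1\}(1-\delta^2).
\end{gather*}
If
\begin{align}
\beta h<\sigma, \label{eq:new}
\end{align}
then $\Lambda:=\big(\frac1\sigma,\frac{1-\beta}{\sigma}+\frac1h\big)$ is non-empty, and with probability at least
\begin{align*}
1-2/N^2-\exp(-\sqrt\rho\,d)-\exp(-D\epsilon/2)
\end{align*}
PZF-SSC succeeds at all $\lambda\in\Lambda$. Condition \eqref{eq:new} holds in particular if $\alpha\le1$ and
\begin{align}
\alpha>\sqrt{2\omega}+\beta\sqrt{1-\omega}+(1+\beta)\sqrt{\epsilon+\beta/3}. \label{eq:old}
\end{align}
\end{thm}

\noindent Inequality \eqref{eq:old} is the hypothesis of \cite[Theorem 4]{TV}, and the probability is the same as there. In addition, our interval is explicit and non-random, and a single event serves for all of its points.

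Condition \eqref{eq:old} forces $\omega<\log\rho/(32d)$, and the bound of \cite{CJW} is of the same order. In contrast, for any fixed $\omega<1/2$, condition \eqref{eq:new} holds once $\epsilon$ and $\beta/\min\{\alpha,1\}$ are below constants that depend only on $\omega$. The following example shows that neither the threshold $1/2$ nor the restriction $\alpha\le1$ can be relaxed.

\begin{prp} \label{prp:half}
For $\omega=1/2$ there are patterns for which both methods fail for all data and all $\lambda$. Consequently, for every $\rho,d$ with $\alpha>1$, condition \eqref{eq:old} does not imply the conclusion of \cite[Theorem 4]{TV}.
\end{prp}

\noindent The restriction is implicit in the proof in \cite{TV}, which bounds from below by $\alpha$ an inradius that is at most $1$.

\subsection{ZF-SSC Theory} \label{subsection:ZF}

Without the projection, $y$ need not lie in $\cV$. This costs one extra term.

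\begin{thm}[ZF-SSC, deterministic {\cite[Theorem 5]{TV}}] \label{thm:ZFdet}
Theorem \ref{thm:PZFdet} holds for ZF data and ZF-SSC, with \eqref{eq:gap} replaced by $\mu_\lambda\eta+\gamma<\zeta$ and $q(t)$ replaced by $q(t)+\gamma t$.
\end{thm}

\noindent The change adds $1/(2\eta^2)$ to the coefficient of $t$ in \eqref{eq:quadratic}, which gives the value of $\lambda_{\max}$ in \cite[Theorem 5]{TV}.

\begin{thm}[ZF-SSC, probabilistic] \label{thm:ZFprob}
Theorem \ref{thm:PZFprob} holds without change for ZF-SSC.
\end{thm}

\noindent The hypothesis of \cite[Theorem 6]{TV} implies \eqref{eq:old}, so for $\alpha\le1$ that theorem is recovered too.

\subsection{A Comparison between PZF-SSC and ZF-SSC} \label{subsection:Comparison}

In the deterministic analysis the advantage of PZF-SSC is the identity $Qy=0$, as observed in \cite{TV}. In the random model, however, both methods satisfy the same guarantee. The gap between the two probabilistic thresholds of \cite{TV} therefore comes from the estimates used there: below the larger threshold, both methods have a successful interval of $\lambda$ with the stated probability. This is compatible with the experimental advantage of PZF-SSC \cite{YRV}, since clustering accuracy also depends on how well the points of each subspace are connected.

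\section{Proofs} \label{section:Proofs}

Everything up to Lemma \ref{lem:bound} applies to both methods. Since
\begin{align*}
\ip{y}{z}-\frac{\norm{z}^2}{2\lambda}=\frac{\lambda\eta^2}{2}-\frac{\norm{\lambda y-z}^2}{2\lambda},
\end{align*}
the vector $v=v_\lambda$ is the point of $\cK$ nearest to $\lambda y$. The nearest-point map onto a non-empty closed convex set satisfies the obtuse-angle inequality and is $1$-Lipschitz \cite{BC}. As $0\in\cK$, this gives
\begin{gather}
\ip{\lambda y-v}{z-v}\le0\quad\text{for all }z\in\cK, \label{eq:VI}\\
\norm{v_\lambda}\le\lambda\eta,\qquad \norm{v_\lambda-v_{\lambda'}}\le\abs{\lambda-\lambda'}\,\eta. \label{eq:Lip}
\end{gather}

\begin{lem} \label{lem:cert}
If $\lambda\zeta>1$ and $\norm{B^\top v_\lambda}_\infty<1$, then the method succeeds at $\lambda$.
\end{lem}
\begin{proof}
Let $c$ solve \eqref{eq:lasso} and put $u:=\lambda(y-Wc)$. Optimality says that $W^\top u$ is a subgradient of $\norm{\cdot}_1$ at $c$, that is, $\norm{W^\top u}_\infty\le1$ and $\ip{Wc}{u}=\norm{c}_1$. Thus $u\in\cK$, whereas $\lambda y\notin\cK$, so $c\ne0$. By \eqref{eq:VI} with $z=u$,
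\begin{align*}
0\le\norm{v-u}^2&\le\ip{\lambda y-u}{v-u}=\lambda\big(\ip{Wc}{v}-\norm{c}_1\big)\\
&\le-\lambda\sum_{j\ge2}\abs{c_j}\big(1-\abs{\ip{w_j}{v}}\big).
\end{align*}
The factors $1-\abs{\ip{w_j}{v}}$ are non-negative, and they are positive for $j>N_1$. Hence $c_j=0$ for $j>N_1$.
\end{proof}

\begin{lem} \label{lem:bound}
If $\lambda\zeta>1$, then every column $b$ of $B$ satisfies
\begin{align*}
\abs{\ip{b}{v_\lambda}}\le\mu_\lambda\eta\lambda+\gamma\eta^2\lambda(\lambda-1/\zeta)+\lambda\abs{\ip{b}{Qy}}.
\end{align*}
\end{lem}
\begin{proof}
Since $y/\zeta\in\cK$, we have $\norm{\lambda y-v}\le(\lambda-1/\zeta)\eta$. By the definition of $\gamma$, also $\pm Qb/\gamma'\in\cK$ for every $\gamma'>\gamma$. Inserting these points in \eqref{eq:VI} and letting $\gamma'\downarrow\gamma$ gives
\begin{align*}
\abs{\ip{\lambda y-v}{Qb}}\le\gamma\ip{\lambda y-v}{v}\le\gamma\eta(\lambda-1/\zeta)\norm{v}.
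\end{align*}
Now write
\begin{align*}
\ip{b}{v}=\ip{b}{(I-Q)v}-\ip{\lambda y-v}{Qb}+\lambda\ip{b}{Qy}.
\end{align*}
The first term is at most $\mu_\lambda\norm{v}$ in absolute value, and $\norm{v}\le\lambda\eta$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:PZFdet} and \ref{thm:ZFdet}}

The polynomial $q$ is zero or strictly increasing on $[1/\zeta,\infty)$, and $q(1/\zeta)=\mu_\lambda\eta/\zeta<1$. So $(1/\zeta,\lambda_{\max})$ is non-empty and $q<1$ on it. Let $\lambda$ lie in this interval. For PZF data $y\in\cV$, so $Qy=0$. Since $\lambda\le2\lambda-1/\zeta$, Lemma \ref{lem:bound} gives
\begin{align*}
\norm{B^\top v_\lambda}_\infty\le\mu_\lambda\eta\lambda+\gamma\eta^2\lambda(\lambda-1/\zeta)\le q(\lambda)<1,
\end{align*}
and Lemma \ref{lem:cert} completes the proof of Theorem \ref{thm:PZFdet}.

For ZF data, $\abs{\ip{b}{Qy}}\le\gamma$ because $y=w_1$. The same argument applies to $q(t)+\gamma t$, whose value at $1/\zeta$ is $(\mu_\lambda\eta+\gamma)/\zeta<1$. \hfill$\square$

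\subsection{Proof of Theorems \ref{thm:PZFprob} and \ref{thm:ZFprob}}

We verify the hypotheses of Lemma \ref{lem:cert} directly, for both methods at once.

\emph{The observed part of $x_1$.} The projection $P_1$ has rank $D-m$, and each projection $I-P_1P_j$ has rank at most $2m$. Apply Lemma \ref{lem:upper}(b) with $t=\tau$ to these $N_1\le N$ projections. Since $e^{-D\tau^2/2}=e^{-D\epsilon/2}/N$, outside an event of probability at most $e^{-D\epsilon/2}$ we have
\begin{align}
\eta\le h,\qquad\norm{P_1P_jx_1}^2\ge1-\delta^2\quad(2\le j\le N_1). \label{eq:good}
\end{align}

\emph{Points of the same subspace.} Condition on $\cS_1$ and on an $x_1$ satisfying \eqref{eq:good}. For $2\le j\le N_1$, let $p_j$ be the orthogonal projection of $P_1P_jx_1$ onto $\cS_1$. Then $\ip{w_j}{y}=\ip{x_j}{p_j}$ and
\begin{align*}
\norm{p_j}\ge\ip{p_j}{x_1}=\norm{P_1P_jx_1}^2\ge1-\delta^2.
\end{align*}
By Lemma \ref{lem:lower}, each of the $\rho d$ conditionally independent events $\abs{\ip{w_j}{y}}\ge\sigma$ has probability at least $\rho^{-1/2}$. Hence $\zeta\ge\sigma$, except with probability at most $(1-\rho^{-1/2})^{\rho d}\le e^{-\sqrt\rho\,d}$.

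\emph{Points of other subspaces.} The vector $v_{1/\sigma}$ is a function of $x_1,\dots,x_{N_1}$, so it is independent of $x_k$ for $k>N_1$. We have $\ip{w_k}{v_{1/\sigma}}=\ip{x_k}{M_kv_{1/\sigma}}$ and $\norm{M_kv_{1/\sigma}}\le\eta/\sigma$. By Lemma \ref{lem:upper}(a), $\norm{B^\top v_{1/\sigma}}_\infty\le\beta\eta/\sigma$, except with probability at most $2Ne^{-D\beta^2/2}=2/N^2$.

Outside these three exceptional events, every $\lambda\in\Lambda$ satisfies $\lambda\zeta>1$. By \eqref{eq:Lip} and $\norm{w_k}\le1$, it also satisfies
\begin{align*}
\norm{B^\top v_\lambda}_\infty\le\beta h/\sigma+(\lambda-1/\sigma)h<1.
\end{align*}
So Lemma \ref{lem:cert} applies. The interval $\Lambda$ has length $1/h-\beta/\sigma$, which is positive by \eqref{eq:new}.

It remains to deduce \eqref{eq:new} from \eqref{eq:old} when $\alpha\le1$. In that case $\beta<1$, so $\tau\le\sqrt{\epsilon+\beta/3}$, and \eqref{eq:old} yields $1\ge\alpha>\delta+\beta h$. Also $\delta\ge\beta/\sqrt3$. Thus both $\delta$ and $1-\delta$ are at least $\beta h/2$, and one of them is at least $1/2$. Therefore
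\begin{align*}
\tfrac54\sigma=\alpha(1-\delta^2)\ge\alpha-\delta^2>\beta h+\delta(1-\delta)\ge\tfrac54\beta h,
\end{align*}
which is \eqref{eq:new}. \hfill$\square$

\subsection{Proof of Proposition \ref{prp:half}}

Let $D$ be even, $m=D/2$, and $P_j=I-P_1$ for all $j\ge2$. Then $W^\top y=0$ for both methods, so $c=0$ is the only solution of \eqref{eq:lasso}.

Now fix $n\ge2$ and $\rho,d$ with $\alpha>1$, take $\epsilon=D^{-1/2}$, and let $D\to\infty$. The right side of \eqref{eq:old} tends to $1$, so \eqref{eq:old} eventually holds, as does the assumption $m<D-d$ of \cite{TV}. The asserted probability of success tends to $1-2/N^2-e^{-\sqrt\rho\,d}>0$, but the true probability is $0$. \hfill$\square$

\section{Conclusions}

The deterministic guarantee of Tsakiris and Vidal follows from comparing the dual vector with the feasible points $0$, $y/\zeta$ and $\pm Qb/\gamma$. The probabilistic guarantee needs only a lower bound on the largest correlation within the subspace and the independence of the other points from the dual vector. Proved in this way, it extends to every fixed fraction of missing entries below $1/2$, which is optimal for arbitrary patterns.

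\appendix

We prove the two estimates on the sphere used above. The first is classical (compare \cite{DG}) and is included to keep the paper self-contained.

\begin{lem} \label{lem:upper}
Let $x$ be uniform on $\mathbb{S}^{D-1}$ and let $t>0$.
\begin{enumerate}
\item[(a)] For fixed $u\in\R^D$, $\Prob\big[\abs{\ip{x}{u}}>t\norm{u}\big]\le2e^{-Dt^2/2}$.
\item[(b)] For a fixed orthogonal projection $\Pi$ of rank $k$, $\Prob\big[\norm{\Pi x}>\sqrt{k/D}+t\big]\le e^{-Dt^2/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
A standard Gaussian vector can be written $g=Rx$, with $R=\norm{g}$ independent of $x$. For integers $p\ge0$ we have $\Ex R^{2p}\ge D^p$ by Jensen's inequality. So the even moments of $\ip{x}{u}$ and $\norm{\Pi x}$ are at most those obtained with $g/\sqrt D$ in place of $x$. Summing power series, for $\norm{u}=1$ we get
\begin{align*}
\Ex e^{s\ip{x}{u}}&\le e^{s^2/(2D)}&&(s\in\R),\\
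\Ex e^{s\norm{\Pi x}^2}&\le(1-2s/D)^{-k/2}&&(0\le s<D/2).
\end{align*}
Markov's inequality with $s=\pm Dt$ gives (a). For (b) we may assume $r:=\sqrt{k/D}>0$, and we choose $s$ so that $1-2s/D=r^2/(r+t)^2$. Markov's inequality then bounds the probability by $(1+t/r)^ke^{-Drt-Dt^2/2}\le e^{-Dt^2/2}$.
\end{proof}

\begin{lem} \label{lem:lower}
Let $x$ be uniform on $\mathbb{S}^{d-1}$, let $u$ be a fixed unit vector, let $\rho\ge25$, and put $a:=\frac45\min\{\alpha,1\}$. Then $\Prob\big[\abs{\ip{x}{u}}\ge a\big]\ge\rho^{-1/2}$.
\end{lem}
\begin{proof}
Write $x=g/\norm{g}$ with $g=(g_1,g')$ standard Gaussian, and take $u$ to be the first coordinate vector. The event is $g_1^2\ge\kappa\norm{g'}^2$, where
\begin{align*}
\kappa:=\frac{a^2}{1-a^2}\le\frac{16\alpha^2}{9}=\frac{\log\rho}{9d}.
\end{align*}
The function $H(s):=\Prob[g_1^2\ge s]$ is decreasing and convex on $[0,\infty)$, because $g_1^2$ has a decreasing density. By Jensen's inequality the event has probability $\Ex H(\kappa\norm{g'}^2)\ge H(\frac19\log\rho)$. Integrating the Gaussian density over $[t,t+1]$ gives, for $t\ge0$,
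\begin{align*}
H(t^2)\ge\sqrt{2/\pi}\,e^{-(t+1)^2/2}\ge\sqrt{2/\pi}\,e^{-1-t^2}\ge0.29\,e^{-t^2}.
\end{align*}
Finally, $0.29\,\rho^{-1/9}\ge\rho^{-1/2}$ for $\rho\ge25$.
\end{proof}

\end{document}
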